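# Computational Lower Bounds for Regression Forests in Fixed Dimension via Reed–Muller Codes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chatterjee and Goswami showed that, in fixed dimension, an optimal regression tree can be computed in polynomial time and has mean squared error $O(\sigma^2k\log N/N)$ whenever the truth is a tree with $k$ leaves. Exhaustive search attains the same rate when the truth is a sum of trees with $k$ leaves in total. We ask whether an efficient estimator can do so, and prove two lower bounds for $k=\lfloor N^\alpha\rfloor$, $0<\alpha<1$. On the Hammersley design in the plane, the risk exceeds $\sigma^2k/N$ by more than every power of $\log N$. This holds unconditionally for polynomial estimators of polylogarithmic degree. It holds for all polynomial time estimators, along a subsequence of sample sizes, provided that for some $\nu$ the Reed–Muller codes of length $2^m$ and order polylogarithmic in $m$ cannot be decoded in time $2^{O(m^2)}$ at signal to noise ratio $m^{-\nu}$. On the $d$ dimensional lattice, the corresponding factors are $(\log N)^{(d-1)/2-\epsilon}$ and $(\log N)^{(d-1-\nu)/2-\epsilon}$. Both results follow from an unconditional approximation theorem: the sign pattern of every such codeword is, exactly or up to a negligible error, a linear combination of far fewer rectangles than it has entries.

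## 1. Introduction

Regression trees are seldom used one at a time. Boosting (Friedman, 2001), rule ensembles (Friedman and Popescu, 2008) and BART (Chipman et al., 2010) all return sums of trees. Such a sum can be far more economical than any single tree, as additive functions already show (Tan et al., 2022).

For a single tree in fixed dimension, statistical optimality is compatible with efficient computation. Building on Donoho (1997), Chatterjee and Goswami (2021) studied the Optimal Regression Tree (ORT), which minimizes a penalized least squares criterion over all decision trees on a lattice of $N$ points. They showed that it is computable in polynomial time and competes with every tree of $k$ leaves at a price of order $\sigma^2k\log N/N$. In the plane it competes with every partition into $k$ rectangles. Their guiding question was whether an efficient estimator can come close to an oracle who knows the rectangles.

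This paper takes up that question for sums of trees, which we call *forests*. Each leaf is a rectangle, and the indicator of a rectangle is a tree with at most $2d+1$ leaves. Up to a constant factor in $k$, a forest with $k$ leaves is therefore a linear combination of $k$ rectangles that may overlap. Overlap does not increase the bound $\sigma^2k\log N/N$ on the minimax risk. We show that it changes the computational picture, in two senses. Our bounds are unconditional for estimators that are low degree polynomials of the data. They extend to all polynomial time estimators under a hypothesis on Reed–Muller decoding, stated in Section 1.3. In neither case must the estimator return a forest.

- **A planar design.** On the Hammersley point set, a standard low discrepancy design in the unit square, these estimators cannot attain the rate $\sigma^2k(\log N)^C/N$ for any constant $C$. See Theorem 3.1.

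- **The lattice design.** Here tensor Haar thresholding attains $\sigma^2k(\log N)^{d+1}/N$. We show that for these estimators the exponent of the logarithm must grow linearly in $d$, although the minimax exponent is $1$ in every dimension. See Theorem 3.2.

- **Codewords are small forests.** On the Hammersley design, a Reed–Muller codeword of polylogarithmic order in $m$ variables is exactly a combination of $2^m/m^{\omega(1)}$ rectangles. On a sufficiently fine lattice, it can be drawn with negligible error using $2^m/m^{d-1-o(1)}$ rectangles. These statements need no hypothesis. See Theorems 2.1 and 2.2.

We now describe the closest earlier work. Convex methods for sums of rectangles, based on Hardy–Krause or Vitali variation, are analyzed by Fang et al. (2021) and Ortelli and van de Geer (2021). Forest regression is a special case of sparse linear regression. Computational lower bounds for that problem are known for sparse estimators on specially built design matrices (Zhang et al., 2014), and for general estimators on correlated Gaussian designs (Buhai et al., 2024). Those constructions rely on the freedom to choose the features, whereas our features are all the rectangles of a given design. Hardness results for learning trees (Koch et al., 2023; Vardi, 2026) and lower bounds for greedy trees (Tan et al., 2024) let the number of covariates grow. We know of no earlier computational lower bound on the risk of forest estimation in fixed dimension.

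Our proofs borrow two ideas. The first is that a sign pattern with algebraic structure may become simple over the reals after a few entries are changed. This underlies the results on matrix non-rigidity of Alman and Williams (2017) and Dvir and Edelman (2019). The first step of our Lemma 5.1 also resembles the missing pattern argument of Grolmusz (1994). The second idea is the polynomial construction of digital nets (Faure, 1982; Niederreiter, 1992).

### 1.1 Problem Setting and Definitions

A *design* is a set $\mathcal X$ of $N$ points in $\mathbb R^d$, with $d$ fixed. We observe $y=\theta^*+\sigma Z\in\mathbb R^{\mathcal X}$, where $Z$ has independent standard Gaussian entries. Performance is measured by
$$\mathrm{MSE}(\hat\theta,\theta^*)=\frac1N\,\mathbb E\|\hat\theta-\theta^*\|^2 .$$
Estimators may know $\sigma$, the design and the parameter $k$ below.

A *rectangle* is the intersection of $\mathcal X$ with a product of intervals. Let $k_{\rm for}(\theta)$ be the least $k$ such that $\theta$ is a real linear combination of the indicators of $k$ rectangles, and put
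$$\Theta_k=\{\theta\in\mathbb R^{\mathcal X}:k_{\rm for}(\theta)\le k\}.$$
Lower bounds for $\Theta_k$ also apply to the larger classes in which each rectangle carries a polynomial.

We use two designs. One is the lattice $L_{d,n}=\{0,\dots,n-1\}^d$, with $N=n^d$. The other is the *Hammersley design* with $N=2^\ell$ points,
$$\mathcal H_\ell=\Big\{\Big(\sum_{i=1}^\ell x_i2^{-i},\ \sum_{i=1}^\ell x_{\ell+1-i}2^{-i}\Big):x\in\{0,1\}^\ell\Big\}.$$
We identify a point of $\mathcal H_\ell$ with its string $x\in\mathbb F_2^\ell$. The strings having a given prefix and a given suffix form a rectangle.

### 1.2 Two Benchmarks

The following bounds are consequences of known results.

**Proposition 1.1.** *Let $N\ge2$ and $1\le k\le N$. There are positive constants $c,C$, depending only on $d$, such that the following hold.*

*(i) On every design,*
$$c\,\frac{\sigma^2k\log(eN/k)}N\le\inf_{\hat\theta}\sup_{\theta^*\in\Theta_k}\mathrm{MSE}(\hat\theta,\theta^*)\le C\,\frac{\sigma^2k\log N}N .$$

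*(ii) On $L_{d,n}$, a polynomial time estimator has MSE at most $C\sigma^2k(\log N)^{d+1}/N$ over $\Theta_k$.*

The upper bound in (i) is attained by penalized least squares over all forests, the direct analogue of ORT.

### 1.3 Description of the Computational Models

**Polynomial estimators.** An estimator has *degree at most $\Delta$* if each of its coordinates is a polynomial in $y$ of total degree at most $\Delta$. The coefficients are unrestricted. Following Schramm and Wein (2022), we bound the risk of such estimators averaged over a prior, which they may know.

**Polynomial time estimators.** Running time counts real arithmetic operations, square roots, comparisons, and draws of discrete uniform or standard Gaussian variables. Polynomial time means time $N^{O(1)}$.

The Reed–Muller code $\mathrm{RM}(m,g)$ consists of the functions $F:\mathbb F_2^m\to\mathbb F_2$ given by polynomials of degree at most $g$. An algorithm *decodes it at signal to noise ratio $\rho$* if, for every codeword $F$, it recovers $F$ with probability at least $2/3$ from $\rho$ and the observations
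$$Y(x)=\sqrt\rho\,(-1)^{F(x)}+Z(x),\qquad x\in\mathbb F_2^m .$$

**Hypothesis RM($\nu$).** *There is a positive integer $\gamma$ for which no algorithm running in time $2^{O(m^2)}$ decodes $\mathrm{RM}(m,\lfloor(\log_2m)^\gamma\rfloor)$ at signal to noise ratio $m^{-\nu}$ for all large $m$.*

Here $\nu>0$, and the hypothesis becomes weaker as $\nu$ grows. Exhaustive search decodes these codes for every $\nu$. The strongest efficient decoder we know in this regime is that of Saptharishi, Shpilka and Volk (2017). Its guarantee requires each received bit to have bias of order at least $g/\sqrt m$, which corresponds to $\rho$ of order at least $g^2/m$. We know of no algorithm contradicting the hypothesis for any $\nu>1$. We also know of no derivation of it from a standard cryptographic assumption.

Section 2 states the approximation theorems and Section 3 the lower bounds. Section 4 discusses their scope. Proofs are in Section 5, and two standard lemmas are in Section 6.

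## 2. Approximation of Reed–Muller Codewords by Forests

In this section $\gamma$ is a fixed positive integer and $g=\lfloor(\log_2m)^\gamma\rfloor$.

**Theorem 2.1 (Planar design).** *There is $c_1=c_1(\gamma)>0$ such that, for all large $m$ and all $F\in\mathrm{RM}(m,g)$, the vector $(-1)^F$ on $\mathcal H_m$ satisfies*
$$k_{\rm for}\big((-1)^F\big)\le 2^m\exp\big(-m^{c_1/\log\log m}\big).$$

**Theorem 2.2 (Lattice design).** *Fix $d\ge2$ and $\epsilon>0$. Let $m$ be large and $n=2^{m^2}$. There are pairwise disjoint nonempty rectangles $E_x\subset L_{d,n}$, indexed by $x\in\mathbb F_2^m$, with the following property. Put $\phi_x=\mathbf 1_{E_x}/\sqrt{|E_x|}$. For each $F\in\mathrm{RM}(m,g)$ there is an array $\theta_F$ such that*
$$k_{\rm for}(\theta_F)\le\frac{2^m}{m^{d-1-\epsilon}},\qquad\Big\|\theta_F-\sum_x(-1)^{F(x)}\phi_x\Big\|\le2^{-m}.$$
*The rectangles and the map $F\mapsto\theta_F$ are computable in time $n^{O(1)}$.*

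**Remark 2.1.** If $F$ is uniformly distributed, any $2^{g+1}-1$ of its values are independent fair bits (Lemma 6.1). To a statistic of low degree, these signals therefore resemble $2^m$ independent signs. Their short description as forests depends on cancellation between overlapping rectangles, which cannot occur in a partition.

## 3. Lower Bounds for Estimating Forests

Fix a rational number $\alpha\in(0,1)$ and let $k=\lfloor N^\alpha\rfloor$. By Proposition 1.1, the minimax risk over $\Theta_k$ has exact order $\sigma^2k\log N/N$. For a constant $A\ge1$ put
$$\Delta_N=\exp\big((\log\log N)^A\big).$$
When $A>1$, this eventually exceeds every power of $\log N$.

### 3.1 Results for the Planar Design

**Theorem 3.1.** *Consider the design $\mathcal H_\ell$, and for $c>0$ write*
$$r_N(c)=\frac{\sigma^2k}{N}\exp\Big((\log N)^{c/\log\log\log N}\Big).$$

*(a) For every $A$ there is $c>0$ with the following property. For all large $N=2^\ell$ there is a finitely supported prior $\pi$ on $\Theta_k$ such that every estimator of degree at most $\Delta_N$ satisfies*
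$$\mathbb E_{\theta^*\sim\pi}\,\mathrm{MSE}(\hat\theta,\theta^*)\ge r_N(c).$$

*(b) Suppose that RM($\nu$) holds for some $\nu$. Then there is $c>0$ such that every polynomial time estimator satisfies, for infinitely many $N$,*
$$\sup_{\theta^*\in\Theta_k}\mathrm{MSE}(\hat\theta,\theta^*)\ge r_N(c).$$

The exponential factor in $r_N(c)$ grows faster than every power of $\log N$.

**Remark 3.1.** The design causes no such difficulty for a single tree. It lies on an $N\times N$ grid, and the dynamic program for ORT works when some grid cells are empty, as Chatterjee and Goswami (2021) observe. Their oracle inequality for unions of subspaces then gives the rate $\sigma^2k\log N/N$ over trees with $k$ leaves.

### 3.2 Results for the Lattice Design

**Theorem 3.2.** *Fix $d\ge2$ and $\epsilon>0$, and consider the design $L_{d,n}$.*

*(a) For every $A$ and all large $n$ there is a finitely supported prior $\pi$ on $\Theta_k$ such that every estimator of degree at most $\Delta_N$ satisfies*
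$$\mathbb E_{\theta^*\sim\pi}\,\mathrm{MSE}(\hat\theta,\theta^*)\ge\frac{\sigma^2k}N(\log N)^{(d-1)/2-\epsilon}.$$

*(b) Under RM($\nu$), every polynomial time estimator satisfies, for infinitely many $n$,*
$$\sup_{\theta^*\in\Theta_k}\mathrm{MSE}(\hat\theta,\theta^*)\ge\frac{\sigma^2k}N(\log N)^{(d-1-\nu)/2-\epsilon}.$$

We make three comments on these theorems.

- For small $\epsilon$, the bound in Theorem 3.2(a) exceeds the minimax rate when $d\ge4$. The bound in (b) does so when $d>3+\nu$. This covers every $d\ge5$ if the hypothesis holds for some $\nu<2$.

- If RM($\nu$) holds for even one $\nu$, then Theorem 3.2 and Proposition 1.1(ii) show that the best exponent of $\log N$ attainable in polynomial time has order $d$.

- The reductions behind both parts (b) are unconditional. A polynomial time estimator that beats either bound for all large $N$ yields an exact Reed–Muller decoder. In the planar case the decoder runs in time $2^{O(m)}$, which is polynomial in the length of the code. Theorem 3.1(b) needs the hypothesis only for this smaller running time.

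## 4. Discussion

### 4.1 Relation Between the Two Kinds of Lower Bound

Hardness for low degree polynomials need not imply hardness for all algorithms. Reed–Muller codes are a known source of exceptions (Błasiok et al., 2026; Mao, 2026). Indeed, the priors used for parts (a) have signal to noise ratio $1$, where the algebraic decoder of Saptharishi, Shpilka and Volk succeeds. For this reason parts (b) use ratio of order $m^{-\nu}$, which accounts for the smaller exponent in Theorem 3.2(b). Proposition 5.2(i) shows that polynomial estimators fail at that ratio as well.

### 4.2 Questions Left Open

We determine only the order of growth in $d$ of the lattice exponent, and we have not tried to improve the classical upper bound. Our results give no gap on lattices of dimension at most three. We do not know whether the gap on general designs of fixed dimension can be a power of $N$.

Our loss is measured at the design points, and the coefficients of a forest are unrestricted. We make no claim about random designs, or about forests whose coefficients have small $\ell_1$ norm.

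## 5. Proofs

### 5.1 Proof of Proposition 1.1

There are at most $N^{2d}$ nonempty rectangles. Among the subspaces spanned by their indicators, at most $N^{2dj}$ therefore have dimension $j$. For such a family, Theorem 8.1 of Chatterjee and Goswami (2021) bounds the risk of least squares penalized by a multiple of $\sigma^2\log N$ times the dimension. The expected squared error is at most $C\sigma^2j\log N$ whenever $\theta^*$ lies in a member of dimension $j\ge1$. This is the upper bound in (i).

Single points are rectangles, so $\Theta_k$ contains all vectors with at most $k$ nonzero entries. The minimax squared error over these has order $\sigma^2k\log(eN/k)$ (Rigollet and Hütter, 2015). This gives the lower bound.

For (ii), take the Haar basis associated with repeated halving of $\{0,\dots,n-1\}$. An interval has at most $2\lceil\log_2n\rceil+1$ nonzero coefficients. A member of $\Theta_k$ thus has $s\le Ck(\log N)^d$ nonzero coefficients in the tensor product basis. Soft thresholding has expected squared error at most $(2\log N+1)(s+1)\sigma^2$ (Donoho and Johnstone, 1994). ∎

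### 5.2 A Decomposition Lemma

Both approximation theorems rest on the next lemma. For integers $D\ge0$ and $t\ge1$ define
$$J(D,t)=\prod_{i=0}^{D-1}\big(2^i(t+2)-1\big)\le\big(2^D(t+2)\big)^D. \tag{1}$$
Then $J(0,t)=1$ and $J(D,t)=(t+1)\,J(D-1,2t+2)$.

**Lemma 5.1.** *Let $J=J(D,t)$. Let $G$ be a polynomial over $\mathbb F_2$ whose variables are divided into blocks $0,1,\dots,J$, where block $0$ may be empty. Suppose that each monomial of $G$ contains fewer than $2^D$ variables in total from blocks $1,\dots,J$. Let $\Omega$ be any set of inputs. Then there are real functions $f_1,\dots,f_J$, defined on all inputs, such that:*

*(a) $f_u$ does not depend on the variables in block $u$;*

*(b) $(-1)^G=\sum_uf_u$ at all but at most $2^{-t}|\Omega|$ points of $\Omega$;*

*(c) $\sum_u\|f_u\|_\infty\le4^{J-1}$.*

*Proof.* We use induction on $D$, for all $t$ at once. If $D=0$, then $G$ depends only on block $0$, and we take $f_1=(-1)^G$.

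Let $D\ge1$. Put $s=t+1$ and $J'=J(D-1,2t+2)$, and group the blocks $1,\dots,J$ into $s$ *bundles* of $J'$ blocks each. Assign each monomial to a bundle from which it takes the largest number of variables. It then takes fewer than $2^{D-1}$ variables from each other bundle. Let $G_i$ be the sum of the monomials assigned to bundle $i$, so that $G=G_1+\dots+G_s$.

Choose $z\in\mathbb F_2^s$ such that $(G_1,\dots,G_s)=z$ on at most $2^{-s}|\Omega|$ points of $\Omega$. At every other point of $\Omega$,
$$\prod_{i=1}^s\big(1+(-1)^{G_i+z_i}\big)=0 .$$
For $U\subset[s]=\{1,\dots,s\}$ write $G_U=\sum_{i\in U}G_i$ and $z_U=\sum_{i\in U}z_i$. Expanding the product and isolating the term $U=[s]$ gives, at those points,
$$(-1)^G=-\sum_{U\subsetneq[s]}(-1)^{z_{[s]}+z_U}(-1)^{G_U}. \tag{2}$$

For each $U\subsetneq[s]$ pick $i\notin U$. Every monomial of $G_U$ contains fewer than $2^{D-1}$ variables from bundle $i$. Apply the induction hypothesis to $G_U$ and $\Omega$, with parameter $2t+2$, using the $J'$ blocks of bundle $i$ and placing all remaining variables in block $0$. Substitute the results into (2), and collect the terms according to the block they ignore. This defines $f_1,\dots,f_J$ satisfying (a).

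The fraction of exceptional points is at most
$$2^{-s}+2^s\,2^{-(2t+2)}=2^{-t},$$
which proves (b). Finally, $\sum_u\|f_u\|_\infty\le2^s4^{J'-1}\le4^{sJ'-1}$, because $s\ge2$. ∎

The proof constructs the functions $f_u$ in time polynomial in $4^J$ and the number of inputs of $G$.

### 5.3 Proof of Theorem 2.1

Let $D=\lfloor\log_2g\rfloor+1$, so that $g<2^D$ and $D=O(\log\log m)$. Let $t=\lfloor m^{1/(4D)}\rfloor$. By (1), for large $m$,
$$J=J(D,t)\le2^{D^2}3^Dm^{1/4}\le\sqrt m .$$
Divide $x_1,\dots,x_m$ into $J$ blocks of consecutive variables, each of length at least $\lfloor\sqrt m\rfloor$. Apply Lemma 5.1 to $F$ with $\Omega=\mathbb F_2^m$.

The function $f_u$ depends only on the prefix before block $u$ and the suffix after it. Fixing both defines a rectangle of $\mathcal H_m$. Hence $f_u$ is a combination of at most $2^{m-\lfloor\sqrt m\rfloor}$ rectangles. Each exceptional point is corrected by one more rectangle. Since $t\le m^{1/4}$, for large $m$ we obtain
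$$k_{\rm for}\big((-1)^F\big)\le\sqrt m\,2^{m-\lfloor\sqrt m\rfloor}+2^{m-t}\le2^{m-t+1}.$$
The bound on $D$ gives $2^{t-1}\ge\exp(m^{c_1/\log\log m})$ for some $c_1>0$. ∎

### 5.4 Proof of Theorem 2.2

We first explain the plan. A rectangle with a corner at the origin splits into pieces of many shapes. At one chosen scale of volume there are $T=m^{d-1-o(1)}$ shapes, so a single rectangle writes its coefficient in $T$ places. We choose the rectangles so that one of the functions $f_u$ of Lemma 5.1 is constant on these places. The pieces at larger scales will be few enough to remove one at a time, and those at smaller scales will be negligible.

**Step 1: Parameters.** Let $\mathbb F$ be a field of order $q$, where $q\ge d$ is a fixed power of $2$. Fix distinct elements $\zeta_1,\dots,\zeta_d\in\mathbb F$. Set
$$t=\lceil d\log_2m\rceil,\qquad D=\lfloor\log_2(g+t)\rfloor+1,\qquad J=J(D,t),\qquad S=q^J,$$
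$$\kappa=\Big\lfloor\frac m{2\log_2S}\Big\rfloor,\qquad T=\binom{\kappa-1}{d-1},\qquad H=2^{8m},\qquad V=H^{d(\kappa+1)-\kappa}.$$
By (1), $\log J=O((\log\log m)^2)$. Also $J\ge t+1$. For large $m$ it follows that
$$J=m^{o(1)},\qquad T=m^{d-1-o(1)},\qquad T\le2^t\le S,\qquad S^\kappa\le2^{m/2}. \tag{3}$$

**Step 2: Words, cells and rectangles.** Let $\Sigma=\mathbb F^J$. Choose an $\mathbb F_2$-basis of $\Sigma$, and identify $\Sigma$ with $\{0,\dots,S-1\}$ by reading coordinates as binary digits. For a word $w=(w_1,\dots,w_j)\in\Sigma^j$ with $0\le j\le\kappa$, put
$$p(w)=\sum_{l=1}^jw_lH^{\kappa+1-l}.$$
Write $w|_l$ for the prefix of length $l$. For $j\ge1$ define three intervals of integers:
$$I(w)=\big[p(w|_{j-1}),\,p(w)\big),\qquad B(w)=\big[p(w),\,p(w)+H^{\kappa+1-j}\big),$$
$$E(w)=\big[p(w)+SH^{\kappa-j},\,p(w)+H^{\kappa+1-j}\big).$$
The interval $I(w)$ may be empty, and it has at most $SH^{\kappa+1-j}$ elements. We need three facts.

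- **(F1)** For $w\in\Sigma^\kappa$, the interval $[0,p(w))$ is the disjoint union of $I(w|_1),\dots,I(w|_\kappa)$.
- **(F2)** Suppose that the last letter of $w$ is even, and that $w'$ is obtained by increasing this letter by one. Then $\mathbf 1_{I(w')}-\mathbf 1_{I(w)}=\mathbf 1_{B(w)}$.
- **(F3)** The intervals $E(w)$, over all words of lengths $1,\dots,\kappa$, are pairwise disjoint. To see this, write an element of $E(w)$ with $\kappa+1$ digits in base $H$. Then $w$ is the string preceding the first digit that is at least $S$.

A *shape* is a vector $\mathbf j\in\{1,\dots,\kappa\}^d$, and its *level* is $j_1+\dots+j_d$. A *cell* of shape $\mathbf j$ is a tuple $R=(w^1,\dots,w^d)$ of words of lengths $j_1,\dots,j_d$. Let $I(R)$, $B(R)$ and $E(R)$ be the corresponding products of intervals. There are $T$ shapes of level $\kappa$, each with $S^\kappa$ cells. For these cells,
$$|B(R)|=V,\qquad|E(R)|=V(1-S/H)^d\ge V/4. \tag{4}$$

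A cell of level $\kappa$ and shape $\mathbf j$ is specified by $\kappa\log_2S$ bits. Let $\tau_i$ be the lowest bit of the last letter of $w^i$. Collect the other $m_0=\kappa\log_2S-d$ bits in a vector $x$, and denote the cell by $R(\mathbf j,x,\tau)$.

In Steps 3 to 5 we prove the following claim.

**Claim.** *Let $F_{\mathbf j}\in\mathrm{RM}(m_0,g)$ be given for each shape $\mathbf j$ of level $\kappa$. There is a combination $\eta$ of at most $(J+3)S^\kappa$ rectangles in $[0,H^{\kappa+1})^d$ such that*
$$\Big\|\eta-\sum_{\mathbf j,x}(-1)^{F_{\mathbf j}(x)}\mathbf 1_{E(R(\mathbf j,x,0))}\Big\|\le2^{m+1}\sqrt{V/H}. \tag{5}$$

Give the cell $R=R(\mathbf j,x,\tau)$ the sign
$$\mu(R)=(-1)^{F_{\mathbf j}(x)+\sum_i(1+\tau_i)}.$$
Summing over $\tau$ and applying (F2) in each coordinate shows that
$$\sum_{R\text{ of level }\kappa}\mu(R)\,\mathbf 1_{I(R)}=\sum_{\mathbf j,x}(-1)^{F_{\mathbf j}(x)}\mathbf 1_{B(R(\mathbf j,x,0))}. \tag{6}$$

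**Step 3: All signs come from one polynomial.** Let $\mathbf h\in\mathbb F[X]^J$. Expand $\mathbf h$ in powers of $X-\zeta_i$, and let $w^i(\mathbf h)\in\Sigma^\kappa$ list the first $\kappa$ coefficient vectors. For any shape $\mathbf j$ define the cell
$$R_{\mathbf j}(\mathbf h)=\big(w^1(\mathbf h)|_{j_1},\dots,w^d(\mathbf h)|_{j_d}\big).$$
By the Chinese remainder theorem, this cell determines, and is determined by, the residue of $\mathbf h$ modulo
$$Q_{\mathbf j}=\prod_{i=1}^d(X-\zeta_i)^{j_i}.$$

Let $\mathcal A$ be the space of polynomials in $\mathbb F[X]$ of degree less than $\kappa$, with a fixed $\mathbb F_2$-basis. Suppose that $\mathbf j$ has level $\kappa$. Then $\mathbf a\mapsto R_{\mathbf j}(\mathbf a)$ is a bijection from $\mathcal A^J$ to the cells of shape $\mathbf j$, and the bits of the cell are $\mathbb F_2$-linear in $\mathbf a$. Consequently
$$\mu(R_{\mathbf j}(\mathbf a))=(-1)^{G_{\mathbf j}(\mathbf a)},$$
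where $G_{\mathbf j}$ has degree at most $g$ in the bits of $\mathbf a$.

Put $c_{\mathbf j}=X^\kappa-Q_{\mathbf j}\in\mathcal A$. These $T$ elements are distinct. Hence the formula
$$\omega(R_{\mathbf j}(\mathbf a))=\Big(\sum_{v=1}^Ja_v-c_{\mathbf j},\ a_1,\dots,a_J\Big)$$
defines an injection $\omega$ from the cells of level $\kappa$ into $\mathcal A^{J+1}$. Let $\Omega$ be its image, so that $|\Omega|=TS^\kappa$.

Since $T\le2^t$, Lemma 6.1 provides polynomials $\delta_{\mathbf j}:\mathcal A\to\mathbb F_2$ of degree at most $t$ with $\delta_{\mathbf j}(c_{\mathbf j'})=\mathbf 1\{\mathbf j=\mathbf j'\}$. Define
$$G(a_0,\mathbf a)=\sum_{\mathbf j}\delta_{\mathbf j}\Big(\sum_{v=1}^Ja_v-a_0\Big)\,G_{\mathbf j}(\mathbf a).$$
This polynomial has degree at most $g+t<2^D$. Moreover, $\mu(R)=(-1)^{G(\omega(R))}$ for every cell $R$ of level $\kappa$.

Apply Lemma 5.1 to $G$ and $\Omega$, with block $v$ consisting of the bits of $a_v$. We obtain functions $f_1,\dots,f_J$ such that
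$$\sum_uf_u(\omega(R))=\mu(R) \tag{7}$$
for all but at most $2^{-t}TS^\kappa\le S^\kappa$ cells of level $\kappa$.

**Step 4: The forest.** Let $\mathbf e_u$ be the $u$th coordinate vector of length $J$. For $u\in[J]$ and $\mathbf b\in\mathcal A^J$, define a rectangle and a coefficient by
$$P(u,\mathbf b)=\prod_{i=1}^d\Big[0,\ p\big(w^i(\mathbf b+X^\kappa\mathbf e_u)\big)\Big),\qquad\lambda(u,\mathbf b)=f_u\Big(\sum_vb_v,\ \mathbf b\Big).$$
Let $\eta_0=\sum_{u,\mathbf b}\lambda(u,\mathbf b)\mathbf 1_{P(u,\mathbf b)}$. This uses at most $JS^\kappa$ rectangles. By (F1),
$$\eta_0=\sum_{u,\mathbf b}\lambda(u,\mathbf b)\sum_{\text{all shapes }\mathbf j}\mathbf 1_{I(R_{\mathbf j}(\mathbf b+X^\kappa\mathbf e_u))}=\sum_{\text{all cells }R}\beta(R)\,\mathbf 1_{I(R)},$$
where $\beta(R)$ is the sum of the coefficients of the terms indexed by $R$.

Consider a shape $\mathbf j$ of level $\kappa$. Since $X^\kappa\equiv c_{\mathbf j}$ modulo $Q_{\mathbf j}$, we have
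$$R_{\mathbf j}(\mathbf b+X^\kappa\mathbf e_u)=R_{\mathbf j}(\mathbf b+c_{\mathbf j}\mathbf e_u).$$
For each $u$, every cell $R$ of shape $\mathbf j$ therefore arises from exactly one $\mathbf b$. For that $\mathbf b$,
$$\omega(R)=\Big(\sum_vb_v,\ \mathbf b+c_{\mathbf j}\mathbf e_u\Big).$$
This differs from $(\sum_vb_v,\mathbf b)$ only in block $u$, which $f_u$ ignores. Thus $\lambda(u,\mathbf b)=f_u(\omega(R))$. By (7), $\beta(R)=\mu(R)$ for all but at most $S^\kappa$ cells of level $\kappa$.

We now modify $\eta_0$. For each exceptional cell of level $\kappa$, add $(\mu(R)-\beta(R))\mathbf 1_{I(R)}$. For each cell of level less than $\kappa$, subtract $\beta(R)\mathbf 1_{I(R)}$. By (3), the number of cells of the second kind is at most
$$T\sum_{l<\kappa}S^l\le2TS^{\kappa-1}\le2S^\kappa.$$
The resulting array $\eta$ uses at most $(J+3)S^\kappa$ rectangles, and
$$\eta=\sum_{R\text{ of level }\kappa}\mu(R)\mathbf 1_{I(R)}+\sum_{R\text{ of level}>\kappa}\beta(R)\mathbf 1_{I(R)}. \tag{8}$$

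**Step 5: The error.** A cell of level greater than $\kappa$ has $|I(R)|\le S^dV/H$. There are $\kappa^d$ shapes, and Lemma 5.1(c) gives $\sum_{u,\mathbf b}|\lambda(u,\mathbf b)|\le4^JS^\kappa$. By (3), the second sum in (8) has norm at most
$$\kappa^d\,4^JS^\kappa S^{d/2}\sqrt{V/H}\le2^m\sqrt{V/H}$$
for large $m$.

The first sum in (8) is given by (6). By (4), replacing each $B(R)$ there by $E(R)$ changes it, in norm, by at most
$$TS^\kappa\sqrt{dSV/H}\le2^m\sqrt{V/H}.$$
This proves (5) and the Claim.

**Step 6: Assembling a codeword.** Fixing the last $m-m_0$ variables of $F$ in all possible ways gives $2^{m-m_0}$ members of $\mathrm{RM}(m_0,g)$. Divide them into batches of $T$, of which the last may be incomplete. Give each batch its own translate of $[0,H^{\kappa+1})^d$, placed side by side along the first axis. These cubes fit in $L_{d,n}$ for large $m$, because $\kappa=o(m)$ and hence $2^mH^{\kappa+1}\le2^{m^2}$.

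Each $x\in\mathbb F_2^m$ now corresponds to a translate $E_x$ of one of the rectangles in (5). These are disjoint by (F3), and they do not depend on $F$. Apply the Claim to each complete batch. Represent the incomplete batch exactly, with one rectangle per entry. The total number of rectangles is at most
$$\frac{2^{m-m_0}}T(J+3)S^\kappa+T2^{m_0}\le\frac{2^{m+d}(J+3)}T+T2^{m/2}\le\frac{2^m}{m^{d-1-\epsilon}}.$$
Let $\theta_F$ be the sum of these arrays, divided by the common value of $\sqrt{|E_x|}$. By (4) and (5), its distance from $\sum_x(-1)^{F(x)}\phi_x$ is at most
$$2^m\cdot2^{m+1}\cdot2H^{-1/2}\le2^{-m}.$$

Finally, $|\mathcal A^{J+1}|\le2^m$ and $4^J\le2^m$. All rectangles and coefficients can therefore be found in time $2^{O(m)}$, and the array can be written down in time $n^{O(1)}$. ∎

### 5.5 From Codewords to Lower Bounds

Since $\Theta_k$ is invariant under scaling, we take $\sigma=1$ from now on. Let $g=\lfloor(\log_2m)^\gamma\rfloor$. Say that a design *carries $K$ copies of $\mathrm{RM}(m,g)$ with saving $\Gamma$* if it has disjoint subsets $\mathcal X_1,\dots,\mathcal X_K$ with the following property. For each $i$ there are orthonormal vectors $(\phi_{i,x})_{x\in\mathbb F_2^m}$ and vectors $(\theta_{i,F})_{F\in\mathrm{RM}(m,g)}$, all supported in $\mathcal X_i$, such that
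$$k_{\rm for}(\theta_{i,F})\le\frac{2^m}\Gamma,\qquad\Big\|\theta_{i,F}-\sum_x(-1)^{F(x)}\phi_{i,x}\Big\|\le2^{-m}. \tag{9}$$

**Proposition 5.2.** *Let $m$ be large and $0<\rho\le1$. Suppose that the design carries $K=\lfloor k\Gamma/2^m\rfloor\ge1$ copies of $\mathrm{RM}(m,g)$ with saving $\Gamma$. Let $\pi$ be the law of*
$$\theta^*=\sqrt\rho\sum_{i=1}^K\theta_{i,F_i},$$
*where $F_1,\dots,F_K$ are independent uniform codewords. Then $\pi$ is supported in $\Theta_k$, and the following hold.*

*(i) Every estimator of degree less than $2^g$ has $\mathbb E_\pi\|\hat\theta-\theta^*\|^2\ge\rho k\Gamma/100$.*

*(ii) Suppose that $\rho\le1/100$ and that an estimator has $\mathbb E_\pi\|\hat\theta-\theta^*\|^2\le\rho k\Gamma/100$. Then $\mathrm{RM}(2m,g)$ and $\mathrm{RM}(2m+1,g)$ can be decoded at signal to noise ratio $\rho$. The decoder runs in time $N^{O(1)}$ if the estimator and the vectors in (9) are computable in that time.*

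*Proof.* The choice of $K$ gives $k\Gamma/2\le K2^m\le k\Gamma$. The second inequality and (9) show that $\theta^*\in\Theta_k$.

*Part (i).* Fix $i$ and condition on the observations outside $\mathcal X_i$. These are independent of $F_i$ and of the noise on $\mathcal X_i$. The restriction of $\hat\theta$ to $\mathcal X_i$ becomes a polynomial map $\Psi$ of the observations on $\mathcal X_i$, of degree at most $\Delta=2^g-1$. All vectors below are restricted to $\mathcal X_i$. Put
$$s_x=(-1)^{F_i(x)},\qquad\vartheta=\sqrt\rho\sum_xs_x\phi_{i,x},\qquad\xi=\theta^*-\vartheta,$$
so that $\|\xi\|\le\sqrt\rho\,2^{-m}$.

The quantity $\mathbb E_Z\|\Psi(\vartheta+Z)-\vartheta\|^2$ is a polynomial in the signs $s_x$ of degree at most $2\Delta<2^{g+1}$. By Lemma 6.1, its expectation is unchanged if the signs are replaced by fully independent ones. With independent signs, any guess of $s_x$ from $\vartheta+Z$ is wrong with probability at least $\mathbb P(N(0,1)>\sqrt\rho)>0.15$. An estimate of $\sqrt\rho\,s_x$ with the wrong sign has squared error at least $\rho$. Therefore
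$$\mathbb E\|\Psi(\vartheta+Z)-\vartheta\|^2\ge0.15\,\rho\,2^m .$$

For fixed $F_i$, apply Lemma 6.2 to the map $z\mapsto\Psi(\theta^*+z)-\vartheta$ and the shift $-\xi$. Since $\|\xi\|\sqrt\Delta\le1/2$,
$$\mathbb E_Z\|\Psi(\vartheta+Z)-\vartheta\|^2\le e\,\mathbb E_Z\|\Psi(\theta^*+Z)-\vartheta\|^2\le2e\,\mathbb E_Z\|\Psi(\theta^*+Z)-\theta^*\|^2+2e\rho .$$
For large $m$, the last two displays show that the expected squared error on $\mathcal X_i$ is at least $\rho2^m/50$. Summing over $i$ proves (i).

*Part (ii).* A codeword in $2m+1$ variables consists of two codewords in $2m$ variables, so we describe the decoder for the latter. Let $Y$ be the noisy version of $G\in\mathrm{RM}(2m,g)$, and fix $z_0\in\mathbb F_2^{2m}$. Regard $\mathbb F_2^{2m}$ as a plane over $\mathbb F_{2^m}$, and choose $2^m$ lines through $z_0$. Each is an $m$ dimensional affine subspace over $\mathbb F_2$, and any two meet only at $z_0$. Each line $\mathcal L$ will produce one vote for $(-1)^{G(z_0)}$, using fresh randomness.

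Draw $i\in[K]$, $x_0\in\mathbb F_2^m$ and $F'\in\mathrm{RM}(m,g)$ uniformly and independently. Given $x_0$, fix an affine bijection $\iota:\mathbb F_2^m\to\mathcal L$ with $\iota(x_0)=z_0$. Put $F_i=G\circ\iota+F'$, which the decoder does not know. Draw independent uniform codewords $F_j$ for $j\ne i$. Then $(F_1,\dots,F_K)$ is uniformly distributed and independent of $(i,x_0)$. Let $\theta^*$ be the corresponding signal.

Set $W(x)=(-1)^{F'(x)}Y(\iota(x))$ for $x\ne x_0$, and let $W(x_0)$ be a fresh standard Gaussian variable. Form
$$y=\sum_xW(x)\phi_{i,x}+\sqrt\rho\sum_{j\ne i}\theta_{j,F_j}+Z^\perp,$$
where $Z^\perp$ is a fresh standard Gaussian vector in the orthogonal complement of $\mathrm{span}\{\phi_{i,x}:x\in\mathbb F_2^m\}$. The vote is
$$(-1)^{F'(x_0)}\,\mathrm{sign}\langle\hat\theta(y),\phi_{i,x_0}\rangle .$$
It is correct exactly when the inner product has sign $(-1)^{F_i(x_0)}$.

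Given all the discrete choices, $y$ is Gaussian with identity covariance. By (9), its mean is within $2\sqrt\rho$ of $\theta^*$. Its law is therefore within total variation distance $\sqrt\rho\le0.1$ of the law of $\theta^*+Z$.

Suppose that the estimator is instead given $\theta^*+Z$. Then $(i,x_0)$ is independent of the codewords and the estimate. By (9), $\langle\theta^*,\phi_{j,x}\rangle$ has sign $(-1)^{F_j(x)}$ and absolute value at least $\sqrt\rho/2$ for every $(j,x)$. Each wrong sign thus contributes at least $\rho/4$ to the squared error. The probability of a wrong sign at $(i,x_0)$ is at most
$$\frac{4\,\mathbb E_\pi\|\hat\theta-\theta^*\|^2}{\rho K2^m}\le0.08 .$$

Each actual vote is consequently wrong with probability at most $0.2$. The votes for $z_0$ use disjoint sets of observations, since none uses $Y(z_0)$, and so they are independent. By Hoeffding's inequality, their majority is wrong with probability at most $\exp(-0.18\cdot2^m)$. A union bound over at most $2^{2m+1}$ points shows that the whole codeword is recovered with probability tending to one.

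The decoder calls the estimator $2^{O(m)}$ times. Since $2^m\le N$, this gives the stated running time. ∎

### 5.6 Proof of Theorems 3.1 and 3.2

Let $\alpha'=\min\{\alpha,1-\alpha\}/2$, and fix a positive integer $\gamma$.

For the design $\mathcal H_\ell$, take
$$m=\lfloor\alpha'\ell\rfloor,\qquad\Gamma=\exp\big(m^{c_1/\log\log m}\big).$$
Fixing the first $\ell-m$ bits divides the design into $2^{\ell-m}\ge k$ rectangles. Each is a copy of $\mathcal H_m$ up to translation and rescaling of the axes. Apply Theorem 2.1 in each copy, taking the $\phi_{i,x}$ to be coordinate vectors.

For the design $L_{d,n}$, we may assume $\epsilon<1$. Take
$$m=\Big\lfloor\sqrt{\alpha'\log_2n}\Big\rfloor,\qquad\Gamma=m^{d-1-\epsilon}.$$
For large $n$, the lattice contains at least $\lfloor n^{1-\alpha'}\rfloor^d\ge k$ disjoint cubes of side $2^{m^2}$. Apply Theorem 2.2 in each cube.

In both cases $1\le\Gamma\le2^m\le k$ for large $N$, so $K=\lfloor k\Gamma/2^m\rfloor$ lies between $1$ and $k$. Hence Proposition 5.2 applies. In the plane $m$ has order $\log N$, and on the lattice it has order $\sqrt{\log N}$. For any fixed $\nu\ge0$, any $\rho\ge(2m+1)^{-\nu}$ and all large $N$, it follows that
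$$\frac{\rho\,\Gamma}{100}\ge\begin{cases}\exp\big((\log N)^{c_1/(2\log\log\log N)}\big)&\text{on }\mathcal H_\ell,\\[2pt](\log N)^{(d-1-\nu)/2-\epsilon}&\text{on }L_{d,n}.\end{cases} \tag{10}$$

*Parts (a).* Choose $\gamma>A$. Then $g$ has order $(\log\log N)^\gamma$, so $\Delta_N<2^g$ for large $N$. Apply Proposition 5.2(i) and (10) with $\rho=1$ and $\nu=0$.

*Parts (b).* Let $\gamma_0$ be the integer in Hypothesis RM($\nu$), and take $\gamma=\gamma_0+1$ and $c=c_1/2$. Suppose that a polynomial time estimator has maximal MSE below the stated bound for all large $N$.

Given a large integer $m'$, put $m=\lfloor m'/2\rfloor$ and $\rho=(m')^{-\nu}$. Choose the smallest design for which the construction above gives this value of $m$. Its size is $2^{O(m)}$ in the plane and $2^{O(m^2)}$ on the lattice. By (10), the estimator satisfies the assumption of Proposition 5.2(ii). Moreover, $g\ge(\log_2m')^{\gamma_0}$.

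We obtain a decoder for $\mathrm{RM}(m',\lfloor(\log_2m')^{\gamma_0}\rfloor)$ at signal to noise ratio $(m')^{-\nu}$, for all large $m'$. Its running time is $2^{O(m')}$ in the planar case and $2^{O(m'^2)}$ in the lattice case. This contradicts RM($\nu$). ∎

## 6. Auxiliary Results

The first lemma is the classical statement about the dual distance of Reed–Muller codes.

**Lemma 6.1.** *Let $U\subset\mathbb F_2^m$ have fewer than $2^{h+1}$ points. Every function $U\to\mathbb F_2$ is the restriction of a polynomial of degree at most $h$. In particular, the values on $U$ of a uniform member of $\mathrm{RM}(m,h)$ are independent fair bits.*

*Proof.* We use induction on $|U|$. A constant suffices when $|U|\le1$. Otherwise, split $U$ into nonempty sets $U_0,U_1$ according to a coordinate that is not constant on $U$, with $|U_1|\le|U_0|$. Then $|U_1|<2^h$. Let $\chi$ be an affine function equal to $0$ on $U_0$ and $1$ on $U_1$.

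Interpolate the given function on $U_0$ by a polynomial $F_0$ of degree at most $h$. Interpolate its difference from $F_0$ on $U_1$ by a polynomial $F_1$ of degree at most $h-1$. Then $F_0+\chi F_1$ has the required values.

The last assertion holds because a surjective linear map sends the uniform distribution to the uniform distribution. ∎

**Lemma 6.2.** *Let $\Psi$ be a polynomial map of degree at most $\Delta$ between Euclidean spaces, and let $Z$ be standard Gaussian. For every fixed vector $\xi$,*
$$\mathbb E\|\Psi(Z+\xi)\|^2\le e^{2\|\xi\|\sqrt\Delta}\,\mathbb E\|\Psi(Z)\|^2 .$$

*Proof.* It suffices to treat real valued $\Psi$. After a rotation, we may assume that $\xi$ points along the first axis. The orthonormal Hermite polynomials satisfy $h_j'=\sqrt j\,h_{j-1}$. Hence the derivative $\partial_1$ has operator norm at most $\sqrt\Delta$ on polynomials of degree at most $\Delta$, equipped with the Gaussian $L^2$ norm. By Taylor's formula, translation by $\xi$ acts on this space as $\exp(\|\xi\|\partial_1)$, whose norm is at most $e^{\|\xi\|\sqrt\Delta}$. ∎
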